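# Offline Preference Data for Infinitely Many Arms: The Sample Complexity Is $\epsilon^{-d/4+O(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnihotri, Jain, Ramachandran and Wen warm-start a Bayesian linear bandit with pairwise preferences collected offline. Their sample complexity bound grows at least quadratically with the number of arms. We ask how many offline comparisons are needed when the action set is an arbitrary compact subset of $\mathbb R^d$. For a Gaussian prior and a perfect rater, we show that $\epsilon^{-d/4+O(1)}$ comparisons, chosen in advance, are necessary and sufficient for Bayesian simple regret $\epsilon$. The $O(1)$ is bounded by an absolute constant. This is about the square root of the number of arms needed just to approximate the action set. Posterior sampling needs $\epsilon^{-d/2+O(1)}$ comparisons for its first action to be equally good. We also treat imperfect raters, and show that with a highly deliberate rater, bounded regret over $T$ online rounds takes $T^{d/4+O(1)}$ offline comparisons. The upper bounds rest on a selection theorem for separating hyperplanes, proved with methods from incidence geometry.

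## 1 Introduction

Agnihotri et al. [1] study a linear bandit whose learner first receives a fixed dataset of comparisons, made by a rater of deliberateness $\beta$ and knowledgeability $\lambda$. Their algorithm $\mathsf{warmPref\text{-}PS}$ runs posterior sampling from the resulting prior. They conclude that a large dataset from a very competent rater leaves little to learn online. Their measure of "large" depends on the number of arms $K$, and they leave infinite action sets unanalyzed.

With infinitely many arms, one might expect a perfect rater to need only polynomially many comparisons in $d$ and $1/\epsilon$, since there are only $d$ parameters. This is false. A perfect rater reports only signs of differences between available actions, and the informative pairs depend on the unknown environment. How many pairs must be prepared in advance?

**Relevance to RLHF.** Preference data are collected in batches, before the answers can guide the choice of pairs. The set of possible outputs is far too large to enumerate, so a useful guarantee cannot depend on its size.

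**Contributions of this paper.** (i) We determine the exponent of the offline sample complexity up to an absolute additive constant: it is $d/4$ (Theorem 4.2). (ii) We show that the corresponding exponent for $\mathsf{warmPref\text{-}PS}$ is $d/2$. (iii) We extend the bounds in (i) to finite competence and to online regret (Theorem 4.3 and Corollary 4.4). (iv) We prove that any family of hyperplanes through the origin has a subfamily of size $\delta^{-d/2-O(1)}$ that separates all pairs of points separated by the family with margin $\delta$ (Theorem 3.2).

**Related work.** The competence model originates with Hao et al. [2]. The bound in [1] asks for at least $K^2$ comparisons. A convex hull can be approximated with $K\approx\epsilon^{-(d-1)/2}$ points [3], so discretizing and comparing all pairs gives an exponent of about $d$. Discretizing the directions of the comparisons instead, and using our Lemma A.4, gives $(d-1)/2$. Theorem 4.2 improves on this for every $d\ge10$.

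Likelihood and optimal-design bounds for Bradley–Terry data [4, 5] are polynomial in $d$ and $1/\epsilon$. They depend on the curvature of the link function and become vacuous as $\beta\to\infty$. Ge, Juba and Vorobeychik [6] observe that noiseless comparisons can be less informative than noisy ones. They show that some passive distributions do not identify the parameter, whereas adaptive queries do. We allow the best nonadaptive design and ask only for a good action. Our lower bound uses spherical caps, as do classical examples in polytope approximation and active learning [7].

The closest technical work is that of Cohen, Pohoata and Zakharov [8] on point–line incidences in the plane. We borrow their extremal rescaling, uniformization, direction stability and high–low strategy. Related ideas appear in [9]. Lemma A.2 adapts these methods to hyperplanes, and we claim no novelty for its approach. Our geometric contribution is Proposition A.3, which replaces neighborhoods of hyperplanes by wedges of arbitrary angle.

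## 2 Preliminaries

Fix $d\ge4$ and let $B$ be the Euclidean unit ball. The action set $\mathcal A\subseteq B$ is compact, and $h(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle$. The environment is $\theta\sim\nu_0=\mathcal N(\mu_0,\Sigma_0)$, with $\Sigma_0$ positive definite.

As in [1], the rater holds $\vartheta=\theta+g/\lambda$, where $g$ is an independent standard Gaussian vector. Given $\vartheta$, the answers are independent, and $a$ is preferred to $b$ with probability
$$\big(1+\exp(-\beta\langle a-b,\vartheta\rangle)\big)^{-1}.$$
The rater is *perfect* if $\beta=\lambda=\infty$.

A *design* is a list of $N\ge1$ pairs of actions, possibly random but independent of $(\theta,\vartheta)$. The pairs and their answers form the dataset $\mathcal D_0$. Drawing all actions i.i.d. from a distribution $\mu$, as in [1], gives a *product design*. In online round $t$, the learner plays $A_t$ and observes $\langle A_t,\theta\rangle$ plus independent Gaussian noise of fixed positive variance.

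**Notion of regret.** Write
$$\mathscr R_t=\mathbb E[h(\theta)-\langle A_t,\theta\rangle],\qquad \mathscr{BR}_T=\sum_{t\le T}\mathscr R_t .$$
Thus $\mathscr R_1$ is the simple regret of an action chosen from offline data alone. For a perfect rater, let $N^\star(\epsilon)$ be the least $N$ such that every $\mathcal A$ admits a design of at most $N$ pairs and a decision rule with $\mathscr R_1\le\epsilon$. Define $N^{\mathsf{PS}}(\epsilon)$ in the same way for the rule of $\mathsf{warmPref\text{-}PS}$, which maximizes $\langle a,\theta'\rangle$ for a posterior sample $\theta'$.

Unless stated otherwise, the positive constants $c,C$ depend only on $d$, the prior and the noise variance. They may change from line to line.

## 3 Introducing the Separating Design

A comparison of $a$ with $b$ tells us on which side of the hyperplane $(a-b)^\perp$ the rater's parameter lies. We want a few comparisons that distinguish nearly everything that all comparisons could.

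**Definition 3.1.** A vector $e$ *separates* $v,v'$ *with margin* $\delta$ if $\langle e,v\rangle$ and $\langle e,v'\rangle$ have opposite signs and absolute values at least $\delta$. A set separates them if one of its elements does.

**Theorem 3.2.** *There are $c_0,C>0$, depending only on $d$, with the following property. For every $E\subseteq B$ and $\delta\in(0,1/2)$, there is $F\subseteq E$ with*
$$|F|\le C\delta^{-(d+7)/2}$$
*such that any $v,v'\in B$ separated by $E$ with margin $\delta$ are separated by $F$ with margin $c_0\delta$.*

*Proof sketch.* The vectors separating a given pair form a double wedge. It suffices to bound the size of a family of wedges in which each contains its own vector and none of the others. If the bound fails, rescaled counterexamples converge to a measure on incident point–hyperplane pairs. For this measure, slabs of width $w$ around the hyperplanes have average mass of order $w$. Empty wedges force much of this mass to lie within $O(w)$ of a subspace of codimension two. Our choice of rescaling gives such tubes mass $o(w)$. The full proof is in Appendices A.1–A.3. ∎

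Given $\mathcal A$ and $\delta\in(0,1/2)$, the algorithm has three steps.

1. **Choosing the pairs.** Let $\mathcal A_0$ be a maximal $\delta^2$-separated subset of $\mathcal A$. Apply Theorem 3.2 to $E=\{(a-b)/|a-b|: a\ne b\in\mathcal A_0\}$. For each $e\in F$, select a pair $(a,b)$ with direction $e$.
2. **Collecting the data.** Submit each pair once if $\beta=\infty$, and otherwise $\lceil C\delta^{-7}\log(1/\delta)\rceil$ times. Set $s_e=1$ if $a$ wins the majority, and $s_e=-1$ otherwise.
3. **Choosing an action.** Let $\hat v$ be the centroid of the convex body
$$\mathcal K=\{v\in B: s_e\langle e,v\rangle\ge-c_0\delta/2\ \text{ for all }e\in F\}.$$
Play $\hat a\in\arg\max_{a\in\mathcal A_0}\langle a,\hat v\rangle$.

The version with repetitions uses neither the prior nor the values of $\beta$ and $\lambda$.

## 4 Analysis

### 4.1 Informativeness of Offline Comparisons

The data need not determine $\theta$. They do ensure that no action beats $\hat a$ by much, relative to its distance from $\hat a$.

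**Lemma 4.1.** *For all $v\in\mathcal K$ and $a\in\mathcal A_0$, we have $\langle a-\hat a,v\rangle\le d\delta\,|a-\hat a|$.*

*Proof.* For $a\ne\hat a$, let $e=(a-\hat a)/|a-\hat a|$, so that $\langle e,\hat v\rangle\le0$. Let $M$ and $m$ be the maximum and minimum of $\langle e,\cdot\rangle$ on $\mathcal K$. The classical centroid inclusion $\mathcal K-\hat v\subseteq-d(\mathcal K-\hat v)$ gives
$$M\le(d+1)\langle e,\hat v\rangle-dm\le-dm.$$
If $M>d\delta$, then $m<-\delta$, so $E$ separates two points of $\mathcal K$ with margin $\delta$. Then $F$ separates them with margin $c_0\delta$, which the definition of $\mathcal K$ forbids. ∎

Averaging over the prior turns this guarantee into regret $O(\delta^2)$, which leads to our main result.

**Theorem 4.2.** *For all sufficiently small $\epsilon$,*
$$c\,\epsilon^{-(d-2)/4}\le N^\star(\epsilon)\le C\epsilon^{-(d+7)/4},$$
$$c\,\epsilon^{-(d-2)/2}\le N^{\mathsf{PS}}(\epsilon)\le C\epsilon^{-(d+8)/2}.$$

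The proof is in Appendices A.4 and A.5. Both lower bounds hold on a single action set, a sphere with one extra arm:
$$\mathcal A_\star=\{(x,0):x\in\mathbb R^{d-1},\ |x|=1\}\cup\{p\},\qquad p=(0,\dots,0,1).$$

This example also explains the two exponents. When $p$ wins all its comparisons, a layer of environments of width about $\delta$ remains in which $p$ is slightly suboptimal. Playing $p$ loses about $\delta$ with probability about $\delta$. A posterior sample also lands in the layer with probability about $\delta$. But posterior sampling then abandons $p$, and typically loses a constant.

### 4.2 Regret Bounds

**Theorem 4.3.**

*(a) For every $\mathcal A$, $\delta\in(0,1/2)$, $\beta\ge1$ and $\lambda>0$, the algorithm of Section 3 has*
$$\mathscr R_1\le C(\delta^2+\lambda^{-2}).$$
*It uses at most $C\delta^{-(d+22)/2}$ comparisons, and at most $C\delta^{-(d+7)/2}$ if $\beta=\infty$.*

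*(b) Let $\delta\in(0,1]$, $\beta\ge1/\delta$ and $N\le\delta^{-(d-2)/2}$. On $\mathcal A_\star$, every design and every online policy satisfy*
$$\mathscr R_t\ge c\min\{\delta^2+\lambda^{-2},\,1/t\}\qquad\text{for all }t\ge1 .$$

The proof is in Appendices A.4 and A.5. It quantifies the constant-regret regime described in [1].

**Corollary 4.4.** *If $\beta\ge1$ and $\lambda\ge\sqrt T$, then $CT^{(d+22)/4}$ offline comparisons suffice for $\mathscr{BR}_T\le C$ on every action set. Conversely, suppose that $\beta\ge\sqrt T$ and that $\mathscr{BR}_T$ stays bounded on $\mathcal A_\star$ as $T\to\infty$. Then $\lambda=\Omega(\sqrt T)$ and $N=\Omega(T^{(d-2)/4})$.*

*Proof.* For the first claim, take $\delta=T^{-1/2}/3$ and always play $\hat a$. For the second, use $\sum_{t\le T}\min\{x,1/t\}\ge\log(1+Tx)$ for $0\le x\le1$. If $N\le T^{(d-2)/4}$, part (b) applies with $\delta=N^{-2/(d-2)}$, so $T\delta^2$ is bounded. The proof of (b) also gives $\mathscr R_t\ge c\min\{\lambda^{-2},1/t\}$ for every $N$, so $T\lambda^{-2}$ is bounded. ∎

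**Remark 4.5.** The lower bounds cover all product designs, while our upper bounds choose the two actions of a pair jointly. Suppose $\mu$ is uniform on the actions selected in Step 1. Then $C|F|^2\log(1/\delta)$ i.i.d. pairs include all selected pairs with probability at least $1-\delta^2$. So, for a perfect rater, the optimal exponent for product designs lies between $(d-2)/4$ and $(d+8)/2$. We do not determine it.

## 5 Conclusion

On arbitrary action sets, the offline sample complexity with a perfect rater has exponent $d/4+O(1)$, and acting on a posterior sample doubles it. The additive constant and the exponent for product designs remain open. Our results are statistical. They concern fixed $d$, and the constants in Theorem 3.2 come from a compactness argument.

## A Appendix

| Section | Content |
|---|---|
| A.1 | A Fourier estimate |
| A.2 | Incidences with slabs |
| A.3 | Wedges, and the proof of Theorem 3.2 |
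| A.4 | Upper bounds in Theorems 4.2 and 4.3 |
| A.5 | Lower bounds in Theorems 4.2 and 4.3 |

### A.1 A Fourier Estimate

The following standard estimate holds in every dimension. All boxes and cubes are axis-parallel.

**Lemma A.1.** *Let $(X,a)$ and $(\xi,b)$ be independent, where $a,b$ are complex with $|a|,|b|\le1$, $X\in[-1,1]^d$, and $|\xi_l|\le K_l$ with $K_l\ge1$. Suppose that $X$ falls in any box with sides $1/K_l$ with probability at most $\alpha$, and $\xi$ falls in any unit cube with probability at most $\alpha'$. Then*
$$\big|\mathbb E\,ab\exp(\mathrm i\langle X,\xi\rangle)\big|^2\le C\alpha\alpha'\prod_lK_l .$$

*Proof.* Put $\Phi(\zeta)=\mathbb E\,a\exp(\mathrm i\langle X,\zeta\rangle)$. The left side is at most $\mathbb E|\Phi(\xi)|^2$. Fix a Schwartz function $\chi$ whose Fourier transform is $1$ on $[-1,1]^d$. Then $\Phi=\Phi*\chi$, so $|\Phi|^2\le C|\Phi|^2*|\chi|$.

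We have $|\chi(v)|\le C\prod_l(1+v_l^2)^{-2}$ and $|\zeta_l|/K_l\le1+|\xi_l-\zeta_l|$. Summing over unit cubes therefore gives $\mathbb E|\chi(\xi-\zeta)|\le C\alpha'\prod_l(1+\zeta_l^2/K_l^2)^{-1}$. Finally, for an independent copy $X'$ of $X$,
$$\int\frac{|\Phi(\zeta)|^2\,d\zeta}{\prod_l(1+\zeta_l^2/K_l^2)}\le\pi^d\prod_lK_l\cdot\mathbb E\exp\Big(-\sum_lK_l|X_l-X_l'|\Big)\le C\alpha\prod_lK_l.\qquad∎$$

### A.2 Understanding Slabs

**Lemma A.2.** *Let $r\ge1$ and $\gamma=r/2+3$. Let $\nu$ be a probability measure on pairs $(e,y)$ of orthogonal vectors in the unit ball of $\mathbb R^r$. Suppose that for some $C$, all $t>0$ and all Borel sets $S$,*
$$|\langle e',y\rangle|\le t\ \text{ for all }(e,y),(e',y')\in S\quad\Longrightarrow\quad\nu(S)\le Ct^\gamma.\tag{1}$$
*For independent samples $(e,y)$ and $(\tilde e,\tilde y)$, the variable $Z=\langle\tilde e,y\rangle$ has a continuous density that is positive at $0$.*

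*Proof.* Constants may depend on $\nu$. Since $\langle e',y\rangle=\langle e'-e,y\rangle=\langle e',y-y'\rangle$, hypothesis (1) shows that
$$\text{both marginals of $\nu$ give mass at most $Ct^\gamma$ to cubes of side $t$.}\tag{2}$$
Lemma A.1 with $\xi=ky$ gives $|\mathbb E\exp(\mathrm ikZ)|\le C|k|^{-3}$. So $Z$ has a continuous density. Suppose that it vanishes at $0$.

**Step 1: cells.** Let $w=2^{-n}$ with $n\to\infty$. Let $e^i$ and $y^j$ be the coordinatewise roundings of $e$ and $y$ down to multiples of $w^i$ and $w^j$. For integers $i,j\ge0$, define
$$z_{ij}=\lfloor\langle e,y^j\rangle/w^{i+j}\rfloor,\qquad Q_{ij}=\big(e^i,\ y^j,\ (z_{i'j'})_{i'\le i,\,j'\le j}\big).$$
The partition given by $Q_{ij}$ is refined when either index grows. Within one cell,
$$|\langle e',y\rangle|\le|\langle e'-e,y^j\rangle|+|e'-e|\,|y-y^j|\le(1+r)w^{i+j},$$
so the cell has mass at most $Cw^{\gamma(i+j)}$. We also have
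$$\langle e,y^{j'}\rangle=\langle e,y^j\rangle+\langle e^i,y^{j'}-y^j\rangle+O(w^{i+\min(j,j')}).$$
For fixed indices, this has two consequences:

- Given $(e^i,y^j,z_{ij})$, the variable $Q_{ij}$ has $O(1)$ possible values.
- Given $Q_{ij}$ and $y^{j+t}$, the variable $z_{i+t,j+t}$ has $O(w^{-2t})$ possible values.

**Step 2: uniformization.** Enumerate the variables $Q_{ij}$, $(Q_{ij},e^{i+t})$ and $(Q_{ij},y^{j+t})$ for $i,j,t\ge0$. Each has $w^{-O(1)}$ values. For each of the first $m$ variables, discard the cells of mass less than $1/(2m\cdot\#\text{values})$. This removes at most half the mass.

Classify the remaining points by the masses of their $m$ cells, each rounded to a power of two. There are $O_m(n^m)$ classes. If $m\to\infty$ slowly enough, the heaviest class has mass $w^{o(1)}$. Let $\nu_w$ be $\nu$ conditioned on this class.

For each listed variable $X$, the cells meeting the class have the same $\nu$-mass up to a factor of two. Along a diagonal subsequence, there is thus a number $\bar H(X)$ such that under $\nu_w$,
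$$X\text{ has at most }w^{-\bar H(X)-o(1)}\text{ values, each of probability at most }w^{\bar H(X)-o(1)}.\tag{3}$$
In particular, $\bar H(X)$ is the limit of the Shannon entropy of $X$ divided by $\log(1/w)$. We use the same notation for conditional entropies.

Put $f(i,j)=\bar H(Q_{ij})$. Step 1 gives $f(i,j)\ge\gamma(i+j)$, $f(i,0)\le(r+1)i$, and
$$f(i+t,j+t)-f(i,j)\le\bar H(e^{i+t}\mid Q_{ij})+\bar H(y^{j+t}\mid Q_{ij})+2t\le(2r+2)t.\tag{4}$$

**Step 3: choosing the scales.** Set $s=r+11$. We find $(i,j)$ such that
$$\bar H(e^{i+t}\mid Q_{ij})+\bar H(y^{j+t}\mid Q_{ij})\ge(r+3)t\quad\text{for all }t\ge0,\tag{5}$$
$$\bar H(y^{j+s}\mid Q_{ij})-\bar H(y^{j+s}\mid Q_{i+s,j})<1.\tag{6}$$

Take a large integer $M$. For each integer $0\le b<M$, let $g(l)=f(b+l,l)-(r+5)l$. Then $g(0)\le(r+1)M$, $g(l)\ge l$, and $g(l+1)-g(l)<r$.

For each level $\Lambda=(r+1)M+rk$ with $k=0,\dots,M-1$, take the last $l$ with $g(l)\le\Lambda$. It satisfies $l<(2r+1)M$ and $g(l)>\Lambda-r$, so different levels give different $l$. Also $g(l+t)\ge g(l)$ for all $t\ge0$. By (4), the point $(b+l,l)$ satisfies (5).

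We have found $M^2$ such points in at most $(2r+1)M$ rows. For large $M$, some row $j$ contains more than $rs^2$ of them. Along this row, $\bar H(y^{j+s}\mid Q_{ij})$ is nonincreasing in $i$ and lies in $[0,rs]$. The left sides of (6) thus sum to at most $rs^2$, and one of our points satisfies (6). Fix this point.

**Step 4: many incidences at a coarse scale.** Let $P=Q_{i+s,j}$ and $Y=y^{j+s}$. By (6), $I(P;Y\mid Q_{ij})\le\log(1/w)$ for small $w$. The cells of $Q_{ij}$ in which the mutual information exceeds $3\log(1/w)$ have total mass at most $1/3$. Those lighter than half the average cell have total mass at most $1/2$. By (3), some cell $q$ therefore satisfies
$$\nu_w(q)\ge w^{f(i,j)+o(1)},\qquad I(P;Y\mid Q_{ij}=q)\le3\log(1/w).$$
From now on, sample from $\nu_q=\nu_w(\cdot\mid q)$. Define
$$x=\frac{e-e^i}{w^i},\qquad p=\frac{y-y^j}{w^j},\qquad z=\frac{\langle e,y^j\rangle}{w^{i+j}}-z_{ij}.$$
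All their coordinates lie in $[0,1)$. For two independent samples,
$$Z_q:=\langle\tilde e,y\rangle/w^{i+j}=(\tilde z+\langle p,\tilde x\rangle)-(z+\langle p,x\rangle).\tag{7}$$

The variable $P$ determines $(x,z)$, and $Y$ determines $p$, to accuracy $O(w^s)$. Hence there is an integer-valued function $G(P,Y)$, with $O(w^{-s})$ values, such that $G(\tilde P,Y)=G(P,Y)$ implies $|Z_q|\le Cw^s$. Namely, round $(z+\langle p,x\rangle)/w^s$, computed from these approximations.

Write $G=G(P,Y)$, $\tilde G=G(\tilde P,Y)$ and $\pi(Y,k)=\mathbb P(\tilde G=k\mid Y)$. Jensen's inequality and data processing give
$$\begin{aligned}-\log\mathbb P(\tilde G=G)&\le-\mathbb E\log\pi(Y,G)\\&=H(G\mid Y)+\mathrm{KL}\big((Y,G)\,\|\,(Y,\tilde G)\big)\le\log(Cw^{-s})+I(P;Y).\end{aligned}$$
Thus
$$\mathbb P(|Z_q|\le Cw^s)\ge cw^{s+3}.\tag{8}$$

**Step 5: smoothness.** Let $\alpha_t$ and $\alpha_t'$ be the largest probabilities that $x$ and $p$, respectively, fall in a dyadic cube of side $w^t$. We claim that $\alpha_t\alpha'_t\le w^{(r+3)t-o(1)}$, uniformly in $t$. For the finitely many $t<f(i,j)$, this follows from (3) and (5). For $t\ge f(i,j)$, use (2) and $\nu_q\le w^{-f(i,j)-o(1)}\nu$, which give $\alpha_t\alpha_t'\le w^{(r+6)t-2f(i,j)-o(1)}$.

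Apply Lemma A.1 to (7), with $X=\tilde x$ and $\xi=kp$, where $w^{-t}\le|k|<w^{-t-1}$. For small $w$ we obtain
$$|\mathbb E\exp(\mathrm ikZ_q)|\le w^{-(r+4)/2}|k|^{-3/2}.$$
This bound is trivial for $|k|<1$. By Fourier inversion, $Z_q$ has a continuous density $\psi_q$ with $|\psi_q(v)-\psi_q(0)|\le Cw^{-(r+4)/2}|v|^{1/2}$.

For fixed $w$, the measure $\nu_q$ is bounded by a multiple of $\nu$, so $\psi_q(0)=0$. It follows that
$$\mathbb P(|Z_q|\le Cw^s)\le Cw^{3s/2-(r+4)/2}=Cw^{s+7/2}.$$
This contradicts (8) as $w\to0$. ∎

### A.3 Understanding Wedges

Set $\kappa=\frac12+\frac1{4d}$.

**Proposition A.3.** *There is $L=L(d)\ge2$ with the following property. Suppose that vectors $(e_i,y_i,u_i)_{i\le n}$ satisfy $|e_i|\le1$, $|y_i|,|u_i|\le R$, and*
$$\langle e_i,y_i\rangle=0,\qquad\langle e_i,u_i\rangle\ge L,\qquad|\langle e_j,u_i\rangle|\le|\langle e_j,y_i\rangle|+1\quad(j\ne i).\tag{9}$$
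*Then $n\le LR^{3+\kappa d}$.*

*Proof.* Suppose there is a counterexample for every integer $L\ge2$.

**Step 1: an extremal subfamily.** Call $\sigma=(\sigma_1\ge\dots\ge\sigma_d\ge1)$ a *frame* for an index set $S$ if there is an invertible matrix $G$ with
$$Ge_i\in B,\qquad G^{-\top}y_i,\ G^{-\top}u_i\in\operatorname{diag}(\sigma)B\qquad(i\in S).$$
Such changes of coordinates preserve (9). Put $W(\sigma)=\sigma_1^3\prod_l\sigma_l^\kappa$.

Choose $S$ and a frame $\sigma$ for which $|S|/W(\sigma)$ is at least half its supremum, and work in the coordinates of this frame. Comparison with the frame $(R,\dots,R)$ gives $|S|\ge W(\sigma)\ge\sigma_1^3$. Also $\sigma_1\ge L$ by (9). Every $S'\subseteq S$ with a frame $\sigma'$ satisfies
$$|S'|/|S|\le2W(\sigma')/W(\sigma).\tag{10}$$

Pass to a subsequence along which each $\sigma_l/\sigma_1$ converges, and each $\sigma_l$ either stays bounded or tends to infinity. Let $V$ be the span of the coordinates with $\sigma_l\to\infty$. Let $r\ge1$ be the number of coordinates with $\lim\sigma_l/\sigma_1>0$.

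**Step 2: two nonconcentration bounds.** Suppose that $S'\subseteq S$, $\rho\ge1$, and $|\langle e_j,y_i\rangle|\le\rho$ for all $i,j\in S'$. We claim that
$$|S'|/|S|\le C\,W(\sigma\wedge\rho)/W(\sigma),\tag{11}$$
where the minimum is taken coordinatewise.

We may assume $\rho\le\sigma_1$. Among the $e_j$ with $j\in S'$, choose a basis $(e_j)_{j\in J}$ of their span with maximal volume. By Cramer's rule, all these vectors have coefficients in $[-1,1]$ in this basis. Put
$$M=\sum_{j\in J}e_je_j^\top+(\rho/\sigma_1)^2I.$$
Then $|M^{-1/2}e_i|\le\sqrt d$ for $i\in S'$. For $i\in S'\setminus J$, the assumption on $S'$ and (9) give $|M^{1/2}y_i|,|M^{1/2}u_i|\le C\rho$. These vectors also lie in the ellipsoid $M^{1/2}\operatorname{diag}(\sigma)B$, whose semi-axes are at most $C\sigma_l$. They therefore lie in an ellipsoid with semi-axes $C\min(\sigma_l,\rho)$.

Thus $S'\setminus J$ has the frame $C(\sigma\wedge\rho)$. Now (10), together with $|J|/|S|\le d/W(\sigma)$, proves (11).

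Next fix orthonormal $f_1,f_2\in V$ and $w\in(0,1)$. For large $L$, we claim that
$$\big|\{j\in S:|\langle e_j,f_1\rangle|,|\langle e_j,f_2\rangle|<w\}\big|\le Cw^{2\kappa}|S|.\tag{12}$$
Let $G$ stretch $\operatorname{span}(f_1,f_2)$ by $1/w$ and then scale the whole space by $1/\sqrt3$. It maps these $e_j$ into $B$. The matrix $G^{-\top}\operatorname{diag}(\sigma)$ is block diagonal with respect to $V\oplus V^\perp$, so its singular values are all at least $1$ for large $L$. Their product is $3^{d/2}w^2\prod_l\sigma_l$, and the largest is at most $\sqrt3\sigma_1$. They form a frame, so (10) gives (12).

**Step 3: the limit.** By (11), there is a constant $t_0>0$ such that, for large $L$, at least half the indices have $|y_i|\ge t_0\sigma_1$. Discard the others. Bounds (11) and (12) persist with larger constants.

Let $u_i'$ be the component of $u_i$ orthogonal to $y_i$. Then $u_i'=u_i-c_iy_i$ with $|c_i|\le1/t_0$, and $|u_i'|\ge\langle e_i,u_i'\rangle\ge L$. Let $\nu_L$ be the law of $(e_i,\ y_i/\sigma_1,\ u_i'/|u_i'|)$ for a uniform index $i$. Pass to a weak limit $\nu$.

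The components of $u_i'$ in $V^\perp$ stay bounded. Hence a sample $(e,y,u)$ from $\nu$ satisfies
$$y\in\mathbb R^r\times\{0\}\subseteq V,\quad|y|\ge t_0,\quad u\in V,\quad|u|=1,\quad\langle u,y\rangle=\langle e,y\rangle=0.$$
Project $e$ onto its first $r$ coordinates. The resulting law of $(e,y)$ satisfies (1). Indeed, a set as in (1) has an open neighborhood satisfying the same condition with $2t$. For $t\le1$, (11) with $\rho=2t\sigma_1$ bounds the limiting mass of this neighborhood by $Ct^{3+\kappa r}\le Ct^\gamma$. From here on, constants may depend on the subsequence.

For two independent samples, put $Z=\langle\tilde e,y\rangle$ and $U=\langle\tilde e,u\rangle$. By Lemma A.2, under $\nu$,
$$\mathbb P(|Z|\le w)\ge cw\quad\text{for small }w.\tag{13}$$

**Step 4: uniform Fourier decay.** Under $\nu_L$, for $1\le|k|\le\sigma_1$, we claim that
$$|\mathbb E\exp(\mathrm ikZ)|+|\mathbb E\,U^2\exp(\mathrm ikZ)|\le C|k|^{-3-1/(4d)}.\tag{14}$$
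Use Lemma A.1 with $X=\tilde e$, $\xi=ky$ and $K_l=\max(1,|k|\sigma_l/\sigma_1)$. Expand $U^2$ into $d^2$ products of a function of $\tilde e$ and a function of $u$.

Consider the indices whose $e_i$ lie in one box with sides $1/K_l$, or those whose $ky_i/\sigma_1$ lie in one unit cube. Since $\langle e_j,y_i\rangle=\langle e_j-e_i,y_i\rangle=\langle e_j,y_i-y_j\rangle$, bound (11) applies to either set with $\rho=d\sigma_1/|k|$. Thus $\alpha,\alpha'\le C|k|^{-3}\prod_lK_l^{-\kappa}$. As $K_1=|k|$, this proves (14).

Under $\nu$, bound (14) holds for all $|k|\ge1$. So the measure $\mathbb E[U^2;Z\in\cdot\,]$ has a nonnegative $C^2$ density $\psi$.

**Step 5: empty wedges force $\psi(0)=0$.** Take an even Schwartz function $\chi\ge0$ with integral $1$ and Fourier support in $[-1,1]$. By Fourier inversion, (14) and dominated convergence,
$$\psi(0)=\lim_L\mathbb E_{\nu_L}\big[U^2\sigma_1\chi(\sigma_1Z)\big].$$
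Coinciding indices contribute at most $C\sigma_1/|S|$, which tends to $0$. For distinct indices, (9) gives $U^2\le CL^{-2}(1+\sigma_1^2Z^2)$.

The function $\chi_1(x)=(1+x^2)\chi(x)$ also has Fourier support in $[-1,1]$. Hence $\mathbb E_{\nu_L}[\sigma_1\chi_1(\sigma_1Z)]\le C$ by (14). Distinct indices thus contribute $O(L^{-2})$, and $\psi(0)=0$.

Since $\psi$ is nonnegative and $C^2$, we get $\mathbb E_\nu[U^2;|Z|\le w]\le Cw^3$. By (13) and Markov's inequality, there is a constant $A$ such that
$$\mathbb P_\nu(|Z|\le w,\ |U|\le Aw)\ge cw/2\quad\text{for small }w.$$
On the other hand, (12) passes to the limit. Condition on $(y,u)$ and apply it with $f_1=y/|y|$ and $f_2=u$. It bounds the same probability by $Cw^{2\kappa}$. Since $2\kappa>1$, this is a contradiction. ∎

**Proof of Theorem 3.2.** Let $\tau=\delta/(2L)$, and fix a $\tau/2$-net in $B$ of size at most $(C/\tau)^d$. Let $\mathcal P$ be the set of pairs of net points that $E$ separates with margin $\delta/2$. For each pair, fix a witness $e\in E$. Write $y\pm u$ for the points of the pair's segment where $\langle e,\cdot\rangle=\pm\delta/2$.

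Say that $e'$ *hits* the pair if $|\langle e',u\rangle|>|\langle e',y\rangle|+\tau$. In that case $e'$ separates $y\pm u$, and hence the pair, with margin $\tau$. Each witness hits its own pair.

Join two pairs by an edge if the witness of either hits the other. For an independent set in this graph, the triples $(e,y/\tau,u/\tau)$ satisfy (9) with $R=1/\tau$. So every independent set has size at most $n_0=L\tau^{-d/2-13/4}$.

By Turán's theorem, every nonempty $\mathcal P'\subseteq\mathcal P$ induces average degree at least $|\mathcal P'|/n_0-1$. Some witness therefore hits at least $|\mathcal P'|/(2n_0)$ of its pairs. Greedy selection hits all of $\mathcal P$ with $O(n_0\log(1/\tau))\le C\delta^{-(d+7)/2}$ witnesses. Let $F$ consist of these.

If $E$ separates $v,v'$ with margin $\delta$, then their nearest net points form a pair in $\mathcal P$. So $F$ separates $v,v'$ with margin $\tau/2$. ∎

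### A.4 Regret Analysis: Upper Bounds

Let $h_0(\theta)=\max_{a\in\mathcal A_0}\langle a,\theta\rangle$, so that $0\le h(\theta)-h_0(\theta)\le\delta^2|\theta|$. With $b_1,\dots,b_d$ the standard basis, put
$$J(\theta,\rho)=\sum_l\big[h_0(\theta+2\sqrt d\rho b_l)+h_0(\theta-2\sqrt d\rho b_l)-2h_0(\theta)\big].$$

**Lemma A.4.** *If $\hat a\in\mathcal A_0$ satisfies $\langle a-\hat a,\theta\rangle\le\rho|a-\hat a|$ for all $a\in\mathcal A_0$, then $h_0(\theta)-\langle\hat a,\theta\rangle\le J(\theta,\rho)$. Moreover,*
$$\int_{|\theta|\le k}J(\theta,\rho)\,d\theta\le Ck^{d-1}\rho^2.$$

*Proof.* Let $a^\star$ attain $h_0(\theta)$. We may assume $a^\star\ne\hat a$. The function $D(v)=h_0(\theta+v)-\langle a^\star,\theta+v\rangle$ is convex and nonnegative. At $v=2\rho(\hat a-a^\star)/|\hat a-a^\star|$,
$$D(v)\ge\langle\hat a-a^\star,\theta+v\rangle\ge\rho|\hat a-a^\star|\ge\langle a^\star-\hat a,\theta\rangle.$$
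This $v$ lies in the convex hull of the points $\pm2\sqrt d\rho b_l$. So $D(v)$ is at most the sum of $D$ over these points, which equals $J(\theta,\rho)$.

For a convex 1-Lipschitz function on $\mathbb R$, the second difference with step $t$ is nonnegative and has integral at most $2t^2$. Applying this on coordinate lines gives the second claim. ∎

**Proof of Theorem 4.3(a).** The sample sizes follow from Theorem 3.2 and Step 2 of the algorithm. Let $\mathcal E$ be the event $\vartheta/|\vartheta|\in\mathcal K$. It has probability one if $\beta=\infty$.

Otherwise, condition on $(\theta,\vartheta)$ with $|\vartheta|\ge\sqrt\delta$. Failure of $\mathcal E$ requires a wrong majority on a pair with $|\langle a-b,\vartheta\rangle|\ge c_0\delta^{7/2}/2$. Each answer on such a pair is correct with probability at least $\frac12+c\delta^{7/2}$. Hoeffding's inequality and a union bound make the failure probability at most $\delta^2$.

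Since $|\theta|$ times the prior density is bounded, we also have $\mathbb E[|\theta|;|\vartheta|<\sqrt\delta]\le C\delta^{d/2}\le C\delta^2$. Regret is at most $2|\theta|$, so $\mathcal E^c$ contributes $O(\delta^2)$.

On $\mathcal E\cap\{k-1\le|\theta|<k\}$, Lemma 4.1 gives the hypothesis of Lemma A.4 with $\rho=C(\delta k+|g|/\lambda)$. Integrate over $\theta$ for fixed $g$. The prior density on this shell is at most $C\exp(-ck^2)$, so
$$\mathscr R_1\le C\delta^2+C\sum_{k\ge1}\exp(-ck^2)\,k^{d-1}\,\mathbb E(\delta k+|g|/\lambda)^2\le C(\delta^2+\lambda^{-2}).\qquad∎$$

**Upper bounds in Theorem 4.2.** For $N^\star$, take $\delta=c\sqrt\epsilon$.

For posterior sampling, use the design of Section 3. The posterior is the prior restricted to a convex cone $\Gamma$. By Lemma 4.1, the function $f(v)=h(v)-\langle\hat a,v\rangle$ satisfies $0\le f(v)\le C\delta|v|$ on $\Gamma$.

Let $a'$ be optimal for the posterior sample $\theta'$, and put $X=\langle\hat a-a',\theta\rangle$. The regret is $f(\theta)+X$. If $0<t\le1$ and $\theta'-t\theta\in\Gamma$, then
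$$tX\le\langle a'-\hat a,\theta'-t\theta\rangle\le f(\theta'-t\theta)\le C\delta(|\theta|+|\theta'|).\tag{15}$$
Write $\nu_0$ also for the prior density. Since $\Gamma+t\theta\subseteq\Gamma$, a change of variables gives
$$\mathbb P(\theta'-t\theta\in\Gamma)=\mathbb E\frac{\nu_0(\theta'+t\theta)}{\nu_0(\theta')}\ge1-Ct\,\mathbb E\big[|\theta|(1+|\theta|+|\theta'|)\big]\ge1-Ct.$$

Let $\ell=\log(1/\delta)$. Taking $t$ of order $\delta\ell/x$ in (15), we get
$$\mathbb P(X>x,\ |\theta|+|\theta'|\le\ell)\le\min\{1,C\delta\ell/x\}.$$
Integrate over $0\le x\le2\ell$. The event $|\theta|+|\theta'|>\ell$ contributes $O(\delta)$ by Gaussian tails. Hence $\mathscr R_1\le C\delta\ell^2$. Choosing $\delta=c\epsilon/\log^2(1/\epsilon)$ proves the bound. ∎

### A.5 Regret Analysis: Lower Bounds

We work on $\mathcal A_\star$ and condition on the design. Pairs of identical actions carry no information and are ignored. Write $\theta=(v,s)$ with $v\in\mathbb R^{d-1}$, so that $h(\theta)=\max(|v|,s)$.

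Put $m=(d-2)/2\ge1$ and $G_x=|v|-\langle x,v\rangle$. For $v$ uniform on the shell $1\le|v|\le2$, the area of a spherical cap gives
$$\mathbb P(G_x\le\tau)\le C\tau^m\qquad\text{for all }\tau>0.\tag{16}$$

**Proof of Theorem 4.3(b).** Let $\rho=c_1\min\{\max(\delta,1/\lambda),\,t^{-1/2}\}$, for a small constant $c_1<1/2$. Draw $v$ uniformly from the shell and $\Delta$ uniformly from $[\rho/2,\rho]$. Set $\theta^\pm=(v,|v|\pm\Delta)$. The prior dominates $c\rho$ times the sum of the laws of $\theta^+$ and $\theta^-$.

Under $\theta^+$, every action other than $p$ loses at least $\Delta$. Under $\theta^-$, the action $p$ loses $\Delta$. Hence
$$\mathscr R_t\ge c\rho^2(1-\mathbb E\,\mathrm{TV}),$$
where $\mathrm{TV}$ is the total variation distance between the histories before round $t$ under $\theta^+$ and $\theta^-$. By the triangle inequality and Pinsker's inequality, it is at most $\mathrm{TV}_0+C\rho\sqrt t\le\mathrm{TV}_0+1/4$, where $\mathrm{TV}_0$ is the distance between the two laws of $\mathcal D_0$. It remains to show $\mathbb E\,\mathrm{TV}_0\le1/2$.

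Suppose first that $\lambda\rho\le1/2$. The two laws of $\vartheta$ are within distance $\lambda\rho$, which suffices. This case uses no assumption on $N$ or $\beta$, so it also gives $\mathscr R_t\ge c\min\{\lambda^{-2},1/t\}$ unconditionally.

Otherwise $\rho\le c_1\delta$ and $1/\lambda<2\rho$. Use the same $g$ in both environments. Comparisons within the sphere then have identical laws. On an event of probability at least $3/4$ that depends only on $g$, the rater's gap between $p$ and every $(x,0)$ is within $C\rho$ of $G_x$ in both environments.

On this event, the two answer probabilities for such a pair differ by at most
$$\mathbf 1\{G_x\le2C\rho\}+2C\rho\beta\exp(-\beta G_x/2),$$
where the second term is absent if $\beta=\infty$. By (16) and a union bound over the pairs,
$$\mathbb E\,\mathrm{TV}_0\le\tfrac14+CN(\rho^m+\rho\beta^{1-m})\le\tfrac14+Cc_1N\delta^m\le\tfrac12.\qquad∎$$

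**Lower bounds in Theorem 4.2.** For $N^\star$, apply Theorem 4.3(b) with $t=1$ and $\delta=N^{-1/m}$.

For posterior sampling, take $\rho=cN^{-1/m}$. Let $\mathcal V$ be the set of $v$ in the shell with $G_x>\rho$ for every $(x,0)$ that the design compares with $p$. By (16), $\mathcal V$ has at least half the volume of the shell.

If $v\in\mathcal V$ and $s>|v|-\rho$, then $p$ wins all its comparisons, and the dataset depends only on $v$. Let $\mathcal V_D$ be the set of $v\in\mathcal V$ that yield the dataset $D$ in this way. Then
$$\mathbb P(\mathcal D_0=D,\ v\in\mathcal V,\ 3\le s\le4)\ge c\operatorname{vol}(\mathcal V_D),$$
$$\mathbb P(\mathcal D_0=D,\ v\in\mathcal V,\ |v|-\rho<s<|v|)\ge c\rho\operatorname{vol}(\mathcal V_D).$$
If $\theta$ is of the first kind and the sample $\theta'$ is of the second, posterior sampling plays on the sphere and loses at least $1$. The two are independent given $\mathcal D_0$. By Cauchy–Schwarz,
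$$\mathscr R_1\ge c\rho\sum_D\frac{\operatorname{vol}(\mathcal V_D)^2}{\mathbb P(\mathcal D_0=D)}\ge c\rho\operatorname{vol}(\mathcal V)^2\ge cN^{-2/(d-2)}.\qquad∎$$
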